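# It Pays Not to Be Normal: Structure-agnostic Source Recovery and Causal Discovery in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent non-Gaussian treatment noise protects effect estimates from errors in black-box nuisance estimates. We ask whether this protection can be obtained efficiently for a whole high-dimensional system whose causal order is unknown. The question reduces to recovering a direction $a\in\mathbb R^d$ from samples of $sa+N$. Here $s$ is a non-Gaussian shock of unknown law, and $N$ is independent noise about which only a sub-Gaussian bound is known.

We give an algorithm that runs in polynomial time at every fixed noise level and returns $\mathrm{poly}(d)$ vectors, one of which is within $\mathrm{poly}(d)/\sqrt n$ of $a$. Its one non-degeneracy condition holds for every noise law, outside a small set of signal amplitudes, and cannot be dropped at this rate. When the noise does not itself imitate a source, the list can be pruned. This yields polynomial-time independent component analysis under unknown non-Gaussian noise with dependent coordinates. For linear non-Gaussian causal models with nonparametric confounding, a nuisance error below a dimension-free constant then suffices to estimate every total effect at rate $n^{-1/2}$, with no nuisance term.

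## 1 Introduction

Causal estimates usually start from regressions on covariates and inherit the errors of those regressions. The structure-agnostic framework of Balakrishnan et al. (2023) asks how much error must be inherited when only its size $\epsilon$ is known. In the partially linear model, double machine learning has error of order $\epsilon^2+n^{-1/2}$ (Chernozhukov et al., 2018).

Building on Mackey et al. (2018), Jin, Mackey and Syrgkanis (2025) showed that the answer depends on the treatment noise. For Gaussian noise, the product of the nuisance errors is essentially unavoidable. For independent noise with a nonzero $(r+1)$-st cumulant, their ACE estimator has error of order $\epsilon^{r+1}+n^{-1/2}$.

This suggests that an independent non-Gaussian shock can serve as its own instrument. ACE realizes the idea in part: its guarantee needs vanishing nuisance error, and one must know which variable is the treatment. To remove both requirements, consider $d$ variables satisfying

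$$V=BV+f_0(X,H)+\eta. \tag{1}$$

The matrix $B$ is unknown, $X$ is observed, $H$ is hidden, and the coordinates of $\eta$ are independent of each other and of $(X,H)$. After subtracting any black-box fit $\hat g(X)$, each shock appears in the residual in the form

$$Z=s\,a+N,\qquad s\perp\!\!\!\perp N,\qquad |a|=1. \tag{2}$$

The direction $a$ encodes the causal effects of the shock. The vector $N$ contains the other shocks, the hidden confounding and the error of the black box. A structure-agnostic analysis may bound the size of $N$ but may not assume its shape.

The main difficulty in (2) is computational, and existing algorithms rely on the shape of $N$. Provable noisy independent component analysis (ICA) assumes Gaussian noise, whose higher cumulants vanish (Arora et al., 2012; Belkin et al., 2013; Goyal et al., 2014). Non-Gaussian component analysis assumes a Gaussian background (Tan and Vershynin, 2018; Goyal and Shetty, 2019). Gassiat et al. (2022) prove identifiability for unknown noise with independent coordinates. Work on hidden confounding in the causal model of Shimizu et al. (2006) typically assumes independent linear confounders or restricts the graph (Hoyer et al., 2008; Wang and Drton, 2023; Cai and Hara, 2026). Reizinger et al. (2025) connect ICA to higher-order orthogonal estimation.

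Robust tensor decomposition (Ma et al., 2016) can treat the cumulants of $N$ as a perturbation, but the perturbation must be small and leaves an error floor. Control of moment tensors in high dimensions is often obtained from a Poincaré inequality (Kothari and Steinhardt, 2017), which already fails dimension-free for $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$. Diakonikolas et al. (2024) certify moment upper bounds for all sub-Gaussian laws, but such bounds do not separate a signal from larger noise.

We make the following contributions.

- In Section 3 we solve (2), in the sense of list recovery, for arbitrary sub-Gaussian $N$ and non-degenerate $s$. The algorithm runs in polynomial time at any fixed noise level and converges at rate $n^{-1/2}$. To our knowledge it is the first such algorithm.
- In Section 4.1 we prune the list when the noise imitates no source. This gives polynomial-time ICA, including overcomplete ICA, under unknown non-Gaussian noise.
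- In Section 4.2 we recover $B$ in (1). Below a constant nuisance error, each total effect is estimated at rate $n^{-1/2}$ with a dimension-free constant.

The exponents of our polynomials depend on the noise level and on the degree of non-Gaussianity, and they are large. We do not claim that the algorithm is practical.

**Notation.** For $x,z\in\mathbb C^d$, $x\cdot z=\sum_i x_iz_i$ is bilinear and $|z|$ is the Euclidean norm. We write $\|N\|_{\psi_2}\le K$ if $\mathbb E\exp((u\cdot N)^2/K^2)\le2$ for all real unit $u$. We put $M_N(z)=\mathbb Ee^{z\cdot N}$ and $F=M_Z$, and $\hat F$ denotes the empirical version of $F$. Throughout, $d\ge2$ and $\gamma\in(0,1/2)$. The constants $c,C>0$ may change from line to line and depend only on the fixed parameters of the statement, never on $d$, $n$, $\gamma$ or the target accuracy. Running time is measured in real arithmetic, with exponentials, Gaussian draws and symmetric eigendecompositions as polynomial-time primitives.

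## 2 Structure-agnostic source recovery

We measure non-Gaussianity through the complex zeros of the moment generating function.

**Definition 2.1 (Source).** Let $K,R\ge1$ and $\delta\in(0,1)$. A unit vector $a\in\mathbb R^d$ is a *$(K,R,\delta)$-source* of $Z$ if (2) holds in law with $\|s\|_{\psi_2},\|N\|_{\psi_2}\le K$, and some $z_0\in\mathbb C^d$ satisfies

$$|z_0|\le R,\qquad M_s(a\cdot z_0)=0,\qquad |M_N(z_0)|\ge\delta .$$

The last inequality says that $M_N$ does not nearly vanish on the same hyperplane as the signal. It is needed at one point only, and the algorithm does not know that point. The next result, proved in Appendix A.2, shows that the definition is mild.

**Proposition 2.1 (Non-Gaussian shocks are generically sources).** Let $\|s\|_{\psi_2}\le K$.

1. If the $r$-th cumulant satisfies $|\kappa_r(s)|\ge\kappa>0$ for some $r\ge3$, then $M_s$ has a zero of modulus at most $\max\{1,3K^2r!/\kappa\}$.
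2. Suppose $M_s$ has a zero of modulus at most $R$, and let $N$ be any independent vector with $\|N\|_{\psi_2}\le K$. Then $a$ is a $(2K,R,\delta)$-source of $tsa+N$ for all $t\in[1,2]$ outside a set of measure at most $C\delta^c$. Here $c,C$ depend only on $K,R$.

The hypothesis of part 1 is the cumulant condition used by ACE. Every sub-Gaussian law that is neither Gaussian nor constant satisfies it for some $r$ and $\kappa$.

## 3 Polynomial-time recovery under arbitrary noise

The noise may contain sources of its own, so in general one can only ask for a list.

**Theorem 3.1 (Structure-agnostic source recovery).** For all $K,R,\delta$ there is a constant $C$ with the following property. Given $n\ge d^C/\gamma$ independent copies of $Z$, Algorithm 1 runs in time $(dn)^C$ and returns a list $\mathcal L$ of at most $d^C\log^2(1/\gamma)$ unit vectors. For each $(K,R,\delta)$-source $a$ of $Z$, with probability at least $1-\gamma$,

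$$\min_{b\in\mathcal L}|b-a|\le \frac{d^C}{\sqrt{\gamma n}} .$$

The proof is in Appendix B. The noise may be discrete or multimodal, may have arbitrarily dependent coordinates, and may exceed the signal by any constant factor in every direction.

### 3.1 Instruments of infinite order

If $M_s(\zeta)=0$, then $J(t)=e^{\zeta t}$ satisfies $\mathbb EJ(s+t)=0$ for every shift $t$. The polynomial $J_r$ of ACE satisfies this only up to $O(t^r)$. Geometrically, $F(z)=M_s(a\cdot z)M_N(z)$ vanishes on a hyperplane with normal $a$, whatever the noise. Exact elimination of a nuisance is the idea of functional differencing (Bonhomme, 2012), and zero sets were used for blind deconvolution by Lane and Bates (1987).

Suppose that a circle $\Gamma$ avoids the zeros of $w\mapsto M_s(w\,u\cdot a)$ and encloses $m$ of them. Suppose also that $w\mapsto M_N(wu)$ has no zero on or inside $\Gamma$. The argument principle gives

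$$\mathcal R(u,\Gamma):=\frac1{2\pi i}\oint_\Gamma\frac{\nabla F(wu)}{F(wu)}\,dw=\frac{m}{u\cdot a}\,a. \tag{3}$$

This formula is useful once $|u\cdot a|$ is at least a constant. For a random unit vector $u$, the zero lies at distance of order $\sqrt d$, where $\hat F$ can have exponentially large variance. The main task is therefore to find a warm start.

### 3.2 A warm start without a Poincaré inequality

Let $\hat\nu$ be the empirical law of the first half of the sample, convolved with $\mathcal N(0,\sigma^2I)$ for $\sigma=2K$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, with $\langle f,g\rangle=\int fg\,d\hat\nu$. Write $\ell_v(x)=v\cdot x$.

For $\lambda>0$, define the *damped Stein operator* by $T_\lambda\varphi=\nabla\psi$, where $\psi\in\mathcal P_k$ solves the linear system

$$\lambda\langle\psi,f\rangle+\langle\nabla\psi,\nabla f\rangle=\langle\varphi,f\rangle\qquad\text{for all }f\in\mathcal P_k. \tag{4}$$

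Without damping, this is the variational construction of Stein kernels by Courtade et al. (2019), iterated by Fathi (2021), whose bounds come from a Poincaré inequality. Damping gives a bounded operator for every law, at the price of a remainder $\lambda\psi$. That remainder may be large, but its gradient is small. It therefore barely depends on $s$ and is nearly orthogonal to the instruments of Section 3.1.

Given $\lambda_0,\dots,\lambda_{r_0}$, write $T_i=T_{\lambda_i}$ and let $T_{i,j}$ be its $j$-th coordinate. For each word $\alpha\in\{1,\dots,d\}^i$ with $0\le i\le r_0$, put

$$\Phi_\alpha(v,u)=u\cdot T_i\big(T_{i-1,\alpha_i}\cdots T_{0,\alpha_1}\ell_v\big).$$

Then $\Phi=(\Phi_\alpha)_\alpha$ is a bilinear map into the real Hilbert space $\mathcal H=\bigoplus_\alpha\mathcal P_k$. Fix an orthonormal basis $(f_\beta)$ of $\mathcal H$, and define $d\times d$ matrices $S_\beta$ by $v^\top S_\beta u=\langle\Phi(v,u),f_\beta\rangle$.

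We would like to take singular vectors of a Gaussian combination of these matrices, as in the rounding method of Ma et al. (2016). That requires bounds on both $\sum S_\beta S_\beta^\top$ and $\sum S_\beta^\top S_\beta$, and (4) supplies only the first. We construct a matrix $W$ such that both bounds hold after restricting rows to the upper spectrum of $W$ and columns to its lower spectrum. A suitable cut leaves at least half of the squared norm of $a$ on each side. The signal survives this restriction because an instrument can be built from any direction correlated with $a$.

> **Algorithm 1 (Source recovery).** The constants $r_0,\lambda_i,\Lambda,k,\tau$ and the family of circles are fixed in Appendix B.
>
> 1. Compute the matrices $S_\beta$ and solve the linear system $W=I+(2\Lambda^2)^{-1}\sum_\beta S_\beta^\top WS_\beta$ for symmetric $W$.
> 2. For each eigenvalue $\mu$ of $W$, let $P$ and $Q$ project onto the eigenspaces with eigenvalues $\ge\mu$ and $\le\mu$, respectively. Repeat $d^C\log(1/\gamma)$ times:
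>    - Draw independent standard normals $g_\beta$. Let $(v',u')$ be a top left and right singular pair of $\sum_\beta g_\beta PS_\beta Q$.
>    - Put $\Psi=\Phi(Pv',Qu')$. Add an orthonormal eigenbasis of the matrix $(\langle\partial_j\Psi,\partial_l\Psi\rangle)_{j,l}$ to a list $\mathcal Y$.
> 3. For each $y\in\mathcal Y$, repeat $d^C\log(1/\gamma)$ times:
>    - Draw $p$ uniformly from the unit ball of $\mathbb C^d$ and put $u=y+\tau p/2$.
>    - For each circle $\Gamma$ in the family, evaluate (3) by an $n$-point Riemann sum, using $\hat F$ from the second half of the sample.
>    - Normalize the longer of its real and imaginary parts, and add it with both signs to $\mathcal L$.
>
> Any step that is undefined is skipped.

**Proposition 3.1 (Warm start).** In the setting of Theorem 3.1, with probability at least $1-\gamma/2$, some $y\in\mathcal Y$ satisfies $|y\cdot a|\ge\tau$. Here $\tau\in(0,1]$ depends only on $K,R,\delta$.

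### 3.3 The role of the assumptions

Theorem 3.1 is false without the condition on $M_N$, as we prove in Appendix A.2.

**Proposition 3.2 (Non-degeneracy cannot be dropped).** Let $d=2$, let $s$ be a random sign, and let $N$ range over all vectors with $\|N\|_{\psi_2}\le4$. Suppose a procedure returns at most $L$ vectors and, under each such law, one of them is within $\epsilon$ of $a$ with probability at least $1/2$. Then $\epsilon\ge cn^{-1/4}/L$.

**Remark 3.1 (The exponent).** Taking $N$ to be standard Gaussian on $a^\perp$ gives non-Gaussian component analysis. Statistical query algorithms for that problem have complexity $d^{\Omega(r)}$ when $s$ matches $r$ Gaussian moments (Diakonikolas et al., 2017). An exponent independent of the non-Gaussianity of $s$ should therefore not be expected.

## 4 Independent components and causal effects

### 4.1 ICA under unknown non-Gaussian noise

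**Definition 4.1 (Source-free noise).** A vector $U$ is *$(R,\delta)$-source-free* if, for every real unit $b$ and every $|\zeta|\le R$, some $z\in\mathbb C^d$ satisfies $b\cdot z=\zeta$, $|z|\le2R$ and $|M_U(z)|\ge\delta$.

Some condition of this kind is needed, since an independent non-Gaussian component of $U$ cannot be told apart from a signal. The following sub-Gaussian vectors are source-free with dimension-free $\delta$.

- Any $U$ whose $\psi_2$ norm is small enough, since then $M_U$ is close to $1$.
- Any $U$ with $\|U\|_{\psi_2}\le K$ and zero-free $M_U$, by Lemma A.1. This includes Gaussian noise.
- Any rotation-invariant $U$. Here $M_U$ is a power series in $z\cdot z$, so it equals $1$ at $\zeta(b+ib')$ for a real unit vector $b'\perp b$.

**Theorem 4.1 (ICA at any fixed noise level).** Let $Z=\sum_{j=1}^m s_ja_j+U$ with independent summands and unknown $m$. Assume that:

1. each $s_j$ is centered, $\|s_j\|_{\psi_2}\le K$, and $M_{s_j}$ has a zero of modulus at most $R$;
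2. the unit vectors $a_j$ satisfy $|a_i\pm a_j|\ge\delta$ for $i\ne j$, and $A=(a_1,\dots,a_m)$ satisfies $\|A\|\le K$;
3. $\|U\|_{\psi_2}\le K$ and $U$ is $(R,\delta)$-source-free.

For $\epsilon\in(0,1)$ and $n\ge(d/(\epsilon\gamma))^C$, an algorithm running in time $(dn)^C$ has the following guarantee. With probability at least $1-\gamma$ it returns exactly $m$ vectors, and up to order and signs they satisfy $|\hat a_j-a_j|\le\epsilon$ for all $j$.

The proof is in Appendix C. The number of sources may exceed $d$.

### 4.2 Fast rates for an entire causal system

In (1), let $B$ be strictly triangular under an unknown ordering, and put $\Theta=(I-B)^{-1}$. The entry $\Theta_{ij}$ is the total effect of $V_j$ on $V_i$. Let $\hat g$ be a fixed function, for example one trained on separate data. Its *nuisance error* is $U=\Theta f_0(X,H)-\hat g(X)$, which includes all hidden confounding.

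**Theorem 4.2 (Structure-agnostic causal discovery).** Assume $\|\Theta\|,\|\Theta^{-1}\|\le K$. Assume that each $\eta_j$ is centered, with $\|\eta_j\|_{\psi_2}\le K$ and $\max_{3\le r\le\bar r}|\kappa_r(\eta_j)|\ge\kappa$. Put $R=\max\{1,3K^2\bar r!/\kappa\}$. There are polynomial-time estimators, based on $n$ copies of $(X,V)$, with the following guarantees.

1. Suppose $\|U\|_{\psi_2}\le K$ and $U$ is $(R,\delta)$-source-free. If $\epsilon\in(0,1)$ and $n\ge(d/(\epsilon\gamma))^C$, then $\|\hat B-B\|\le\epsilon$ with probability at least $1-\gamma$.
2. There is $\epsilon_0>0$, depending only on $K,\kappa,\bar r$, such that the following holds for *every* $U$ with $\|U\|_{\psi_2}\le\epsilon_0$. If $n\ge(d/\gamma)^C$, then for each pair $(i,j)$, with probability at least $1-\gamma$,
$$|\hat\Theta_{ij}-\Theta_{ij}|\le C(\gamma n)^{-1/2}.$$

The proof is in Appendix D. If all nonzero entries of $B$ exceed $2\epsilon$ in modulus, thresholding $\hat B$ recovers the causal graph.

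**Remark 4.1 (Comparison with ACE).** For $d=2$, model (1) is a partially linear model. Part 2 has no nuisance term, does not need a consistent $\hat g$, and does not need the causal order. In exchange, it measures nuisance error in $\psi_2$ rather than in a fixed $L^p$ norm, and it asks that every shock be independent and non-Gaussian. Jin et al. (2025) ask this only of the treatment noise. Theorem 3.1 asks it only of the shock of interest.

## 5 Conclusion and future directions

Up to a non-degeneracy condition, an independent non-Gaussian shock can be located in polynomial time inside any sub-Gaussian background. Three questions remain open here. Can a slower polynomial rate be achieved efficiently without the non-degeneracy condition? Can the tail assumption be weakened? What is the smallest exponent of $d$ attainable in polynomial time?

# Appendix

## A Preliminaries

### A.1 Useful properties of sub-Gaussian transforms

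If $\|N\|_{\psi_2}\le K$, then $M_N$ is entire and $|M_N(z)|\le2e^{K^2|z|^2/4}$. By Cauchy's estimate on complex lines, $M_N$ and its directional derivatives are bounded and Lipschitz on each fixed ball, with dimension-free constants. In particular:

- every zero of $M_s$ has modulus at least $c$;
- $|M_N(z)-1|\le C|z|\,\|N\|_{\psi_2}$ whenever $|z|\,\|N\|_{\psi_2}\le1$;
- for centered $s$, $|M_s(w)-1|\le C|w|^2$ on $|w|\le1$.

For independent centered $s_j$ we use $\|\sum x_js_j\|_{\psi_2}\le C|x|\max_j\|s_j\|_{\psi_2}$ (Vershynin, 2018, Proposition 2.6.1).

If $p$ is uniform in the unit ball of $\mathbb C^d$, then $p_1$ has density $\frac d\pi(1-|w|^2)^{d-1}\le d$. Also, $\mathbb E|p_1|^{2r}=r!\,d!/(d+r)!$.

**Lemma A.1 (Minimum modulus).** Let $f$ be entire with $f(0)=1$ and $|f|\le D$ on $|w|\le4L$, where $L\ge1$ and $D\ge2$. Put $m_0=\lceil\log_2D\rceil$. The following hold with $c=c(D,L)$.

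1. $f$ has at most $m_0$ zeros in $|w|\le2L$. For $|w|\le L$, $|f(w)|\ge c\min\{1,\mathrm{dist}(w,f^{-1}(0))\}^{m_0}$.
2. Suppose the disc of radius $2\rho$ about $w_1$ lies in $|w|\le L$. Then $|f|\ge c\min\{1,\rho\}^{m_0}$ on one of the circles $|w-w_1|=\rho(1+l/m_0)$, $l=0,\dots,m_0$.

*Proof.* Jensen's formula bounds the number $m$ of zeros $\zeta_i$ in $|w|\le2L$. Put $g(w)=f(w)\prod_i2L/(w-\zeta_i)$. Then $|g(0)|\ge1$, and $|g|\le D$ on $|w|\le4L$ by the maximum principle.

Harnack's inequality for $\log(D/|g|)$ on $|w|<2L$ gives $|g|\ge D^{-2}$ on $|w|\le L$. This proves part 1.

Each $\zeta_i$ lies at distance less than $\rho/(2m_0)$ from at most one of the $m_0+1$ circles. This proves part 2. ∎

**Lemma A.2 (Propagation of non-vanishing).** Let $h$ be entire, with $|h|\le D$ on $|t|\le2$ and $|h(1)|\ge1/D$. The constants below depend only on $D$.

1. $|h^{(r)}(0)|/r!\ge c$ for some $r\le r_0(D)$.
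2. Let $f$ be holomorphic near the closed unit ball of $\mathbb C^d$ and bounded by $D$ on it. Suppose $f(t\xi)=h(t)$ for small $t$, where $|\xi|\le D$. For $p$ uniform in the ball, $\mathbb P(|f(p)|\ge d^{-C})\ge d^{-C}$.

*Proof.* The $r$-th Taylor coefficient of $h$ is at most $D2^{-r}$ in modulus. For $r_0=\lceil\log_2(2D^2)\rceil$, the coefficients of order at most $r_0$ therefore have a sum of modulus at least $1/(2D)$. This proves part 1.

For part 2, apply a unitary map so that $\xi$ lies on the first axis. The coefficient of $p_1^r$ in $f$ then has modulus at least $c$. Monomials are orthogonal on the ball, so $\mathbb E|f(p)|^2\ge c(d+r)^{-r}$. Since $|f|\le D$, the claim follows. ∎

**Lemma A.3 (Empirical transform on a line).** Let $\|Z\|_{\psi_2},|u|,L\le C$, with $u$ fixed. Then $\mathbb E\sup_{|w|\le L}|\hat F(wu)-F(wu)|^2\le C/n$. The same holds for each partial derivative $\partial_jF$.

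*Proof.* By Cauchy's formula, the supremum is at most twice the mean modulus on $|w|=2L$. At each point of that circle the variance is at most $C/n$. ∎

**Lemma A.4 (Tropp, 2015, Theorem 4.1.1).** Suppose $d\times d$ matrices $E_\beta$ satisfy $\sum E_\beta E_\beta^\top\preceq vI$ and $\sum E_\beta^\top E_\beta\preceq vI$. For independent standard normals $g_\beta$, we have $\mathbb E\|\sum g_\beta E_\beta\|\le\sqrt{2v\log(2d)}$.

### A.2 Proofs of Propositions 2.1 and 3.2

*Proof of Proposition 2.1.* Suppose $M_s$ has no zero in $|w|\le R$, where $R\ge1$. Then $\log M_s$ is holomorphic there, with real part at most $\log2+K^2R^2/4\le K^2R^2$. Carathéodory's coefficient inequality gives

$$\kappa/r!\le2K^2R^{2-r}\le2K^2/R.$$

This is false for the stated $R$, which proves part 1.

For part 2, let $\zeta$ be the zero and take $z_0=\zeta a/t$. We may assume that $\delta$ is small. By Lemma A.1, $|M_N(\zeta a/t)|<\delta$ forces $\zeta/t$ to lie within $C\delta^{1/m_0}$ of one of at most $m_0$ points. Since $|\zeta|\ge c$, the set of such $t$ has measure at most $C\delta^{1/m_0}$. ∎

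*Proof of Proposition 3.2.* Let $s'$ be an independent sign and $G\sim\mathcal N(0,I_2)$. Put $a_t=(\cos t,\sin t)$ and $N=s'a_{-t}+G$. Then $Z$ is an equal mixture of four unit Gaussians, centered at $(\pm2\cos t,0)$ and $(0,\pm2\sin t)$.

The $\chi^2$ divergence of $\frac12\mathcal N(x,1)+\frac12\mathcal N(-x,1)$ from $\mathcal N(0,1)$ is $\cosh(x^2)-1$. By convexity, the Kullback–Leibler divergence of the law at $t$ from the law at $0$ is therefore at most $Ct^4$. For $0\le t\le t_0=cn^{-1/4}$, Pinsker's inequality puts the two $n$-sample laws within total variation distance $1/4$.

Thus, under the law at $0$, each such $a_t$ is approximated with probability at least $1/4$. Integrating over $t$ gives $t_0/4\le CL\epsilon$. ∎

## B Proof of Theorem 3.1: Structure-agnostic source recovery

Fix a source $a$ with its point $z_0$, and put $\zeta=a\cdot z_0$. Let $\nu$ be the law of $Y=sa+N+\sigma G$, where $G$ is an independent standard Gaussian vector. For complex functions, $\langle\cdot,\cdot\rangle$ remains bilinear and $\|f\|^2=\langle f,\bar f\rangle$. A subscript $\nu$ indicates integration against $\nu$ in place of $\hat\nu$.

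### B.1 Two gradient inequalities

**Lemma B.1.**

1. Under both $\nu$ and $\hat\nu$, every $\varphi\in\mathcal P_k$ satisfies $\|\nabla\varphi\|^2\le k\|\varphi\|^2$.
2. Let $J\in L^2(\nu)$ satisfy $\mathbb EJ(sa+x)=0$ for all $x\in\mathbb R^d$. Then every polynomial $\varphi$ satisfies $|\langle\varphi,J\rangle_\nu|\le C\|J\|_\nu\|\partial_a\varphi\|_\nu$, where $C$ does not depend on the degree.

*Proof.* Under a single Gaussian $\mathcal N(x,\sigma^2I)$, the Hermite expansion gives part 1 with constant $k/\sigma^2\le k$. Now average over $x$.

For part 2 we first prove a one-dimensional Poincaré inequality, by a mixture argument similar to that of Chen et al. (2021). Let $q$ be a polynomial and $g\sim\mathcal N(0,1)$. Put $m(t)=\mathbb Eq(t+\sigma g)$ and $v(t)=\mathrm{Var}\,q(t+\sigma g)$.

The Gaussian Poincaré inequality gives $v(t)\le\sigma^2\mathbb E|q'(t+\sigma g)|^2$. Cauchy–Schwarz with the Gaussian likelihood ratio gives

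$$|m(t)-m(t')|^2\le v(t')\,e^{(t-t')^2/\sigma^2}.$$

Since $\mathbb P(|s|\le2K)\ge1/2$, some $|t'|\le2K$ has $v(t')\le2\mathbb Ev(s)$. For this $t'$,

$$\mathbb Ee^{(s-t')^2/\sigma^2}\le e^2\,\mathbb Ee^{s^2/(2K^2)}\le2e^2.$$

Therefore

$$\mathrm{Var}\,q(s+\sigma g)=\mathbb Ev(s)+\mathrm{Var}\,m(s)\le(1+4e^2)\sigma^2\,\mathbb E|q'(s+\sigma g)|^2.$$

Now condition on $N$ and $G-(a\cdot G)a$. The conditional mean of $J(Y)$ is zero. Also, $\varphi(Y)$ is a polynomial in $s+\sigma\,a\cdot G$ with derivative $\partial_a\varphi(Y)$. Subtract its conditional mean, then apply Cauchy–Schwarz and the last display. ∎

### B.2 Polynomial instruments

**Lemma B.2 (Key lemma).** There are constants $r_0$, $c_0>0$ and $C_0\ge1$, depending only on $K,R,\delta$, with the following property. For every $\varepsilon\in(0,1)$ there are a degree $k$, independent of $d$, and an event $\mathcal E$ of probability at least $1-d^{C(\varepsilon)}/n$, on which the following hold.

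First, $\|\ell_v\|\le8K|v|$ for all $v$. Second, let $u,v\in\mathbb R^d$ be any vectors with

$$|v|\le1,\qquad v\cdot a\ge\tfrac12,\qquad|u|\le2,\qquad u\cdot a=1. \tag{5}$$

Then there are $r\le r_0$, a vector $\xi\in\mathbb C^d$ with $|\xi|\le3R$, and complex polynomials $J_j,\dot J_j$ of degree at most $k$, for $0\le j\le r$, such that:

- **(a)** $\nabla J_j=u\dot J_j+\xi J_{j-1}$, where $J_{-1}=0$;
- **(b)** each $f\in\{J_j,\dot J_j\}$ satisfies $\|f\|\le C_0$, and $|\langle\varphi,f\rangle|\le C_0\|\partial_a\varphi\|+\varepsilon\|\varphi\|$ for all complex $\varphi$ of degree at most $k$;
- **(c)** $|\langle\ell_v,J_r\rangle|\ge c_0$.

*Proof.* **Exact instruments.** Put $\xi=z_0-\zeta u$, so that $\xi\cdot a=0$ and $|\xi|\le3R$. Let $\tilde M(z)=M_N(z)e^{\sigma^2z\cdot z/2}$. Then $|\tilde M(z_0)|\ge c$.

Apply Lemma A.2(1) to $t\mapsto\tilde M(\zeta u+t\xi)$. It gives $r\le r_0$ such that

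$$\chi(w):=\partial_\xi^r\tilde M(wu)/r!\qquad\text{satisfies}\qquad|\chi(\zeta)|\ge c.$$

The function $\chi$ is Lipschitz near $\zeta$. Hence there is a constant $\rho\in(0,1]$ with $|\chi(w)-\chi(\zeta)|\le|\chi(\zeta)|/2$ on $|w-\zeta|\le2\rho$. By Lemma A.1(2), $|M_s|\ge c$ on some circle $\Gamma$ about $\zeta$ with radius in $[\rho,2\rho]$. Define

$$q(t)=\frac1{2\pi i}\oint_\Gamma\frac{e^{wt}}{M_s(w)}\,dw,$$

$$J_j(x)=q(u\cdot x)\frac{(\xi\cdot x)^j}{j!},\qquad\dot J_j(x)=q'(u\cdot x)\frac{(\xi\cdot x)^j}{j!}.$$

Property (a) is immediate, and these functions have $L^2(\nu)$ norm at most $C$.

Cauchy's theorem gives $\mathbb Eq(s+t)=\mathbb Eq'(s+t)=0$ for every $t$. Since $u\cdot a=1$ and $\xi\cdot a=0$, Lemma B.1(2) applies to each $J_j$ and $\dot J_j$. Thus (b) holds under $\nu$ with $\varepsilon=0$.

For (c), differentiate $M_Y(z)=M_s(a\cdot z)\tilde M(z)$ and use $\xi\cdot a=0$:

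$$\mathbb E\big[(v\cdot Y)(\xi\cdot Y)^re^{wu\cdot Y}\big]=(v\cdot a)M_s'(w)\,r!\,\chi(w)+M_s(w)\,\partial_v\partial_\xi^r\tilde M(wu).$$

After division by $M_s$, the last term integrates to zero. The residue theorem gives

$$\langle\ell_v,J_r\rangle_\nu=(v\cdot a)\sum_{\zeta'}\chi(\zeta'),$$

where $\zeta'$ runs with multiplicity over the zeros of $M_s$ inside $\Gamma$. There is at least one term, and every term is within $|\chi(\zeta)|/2$ of $\chi(\zeta)$. So the modulus is at least $|\chi(\zeta)|/4$.

**Truncation.** Replace $q$ in the definitions by its Taylor polynomial of degree $k-r_0$. This preserves (a). We have $|q^{(l)}(0)|\le C(R+2)^l$. For $j\le r_0$, sub-Gaussian moment bounds give

$$\|(u\cdot Y)^l(\xi\cdot Y)^j\|_{L^2}\le C^{l+1}l^{l/2}.$$

So the resulting changes in $J_j,\dot J_j$ tend to zero in $L^2(\nu)$ as $k\to\infty$, at a rate depending only on $K,R,\delta$. Note also that $\|\ell_v\|_\nu\le4K|v|$. For large enough $k$, (b) therefore holds under $\nu$ with $\varepsilon/4$ in place of $\varepsilon$, and (c) holds under $\nu$. The constants $c_0,C_0$ do not depend on $\varepsilon$.

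**Sampling.** Let $D=\dim\mathcal P_k\le(d+1)^k$. In this paragraph, constants may depend on $\varepsilon$. In the monomial basis, the Gram matrix of $\hat\nu$ is unbiased for that of $\nu$, with expected squared Frobenius error at most $CD^2/n$.

Taylor's formula at the point $Y$ gives, for $\varphi\in\mathcal P_k$,

$$\partial^\alpha\varphi(0)=\mathbb E\sum_\beta\partial^{\alpha+\beta}\varphi(Y)\,(-Y)^\beta/\beta!.$$

By Cauchy–Schwarz and Lemma B.1(1), every coefficient of $\varphi$ is at most $CD\|\varphi\|_\nu$. So the population Gram matrix has least eigenvalue at least $cD^{-3}$.

Fix a small constant $\varepsilon'$, and let $\mathcal E$ be the event that

$$|\langle f,g\rangle-\langle f,g\rangle_\nu|\le\varepsilon'\|f\|_\nu\|g\|_\nu$$

for all $f,g$ of degree at most $k$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le d^C/n$. On $\mathcal E$ all claims transfer to $\hat\nu$, after doubling $C_0$ and halving $c_0$. The event does not depend on $u$ or $v$. ∎

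### B.3 Proof of Proposition 3.1: Warm start

**Constants.** Put $c_1=c_0/(2(r_0+1))$, $C_1=(3R)^{r_0}C_0$ and $\Lambda_0=8K$. For $0\le i\le r_0$, define recursively

$$\sqrt{\lambda_i}=\frac{c_1}{2C_0\Lambda_i},\qquad\Lambda_{i+1}=\frac{3R\Lambda_i}{\sqrt{\lambda_i}}.$$

Put $\Lambda^2=\sum_{i=0}^{r_0+1}\Lambda_i^2$ and $\varepsilon=c_1/(8C_1\Lambda)$. Finally, take $k$ from Lemma B.2. None of the earlier constants depends on $k$. We work on $\mathcal E$, which has probability at least $1-\gamma/4$.

**Step 1: the damped Stein identity.** Taking $f=\bar\psi$ in (4) gives

$$\|\lambda\psi\|\le\|\varphi\|,\qquad\|T_\lambda\varphi\|\le\lambda^{-1/2}\|\varphi\|.$$

Hence $\|\nabla(\lambda\psi)\|\le\sqrt\lambda\,\|\varphi\|$. For any $f$ satisfying (b),

$$|\langle\varphi,f\rangle-\langle T_\lambda\varphi,\nabla f\rangle|=|\langle\lambda\psi,f\rangle|\le(C_0\sqrt\lambda+\varepsilon)\|\varphi\|. \tag{6}$$

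Let $e_1,\dots,e_d$ be the standard basis. Iterating the bound on $T_\lambda$ gives $\sum_j\|\Phi(v,e_j)\|^2\le\Lambda^2|v|^2$. It follows that

$$\sum_\beta S_\beta S_\beta^\top\preceq\Lambda^2I,\qquad\|\Phi(v,u)\|\le\Lambda|v||u|. \tag{7}$$

**Step 2: a two-sided bound.** Let $\Omega(E)=\sum_\beta S_\beta^\top ES_\beta$. This map preserves positive semidefiniteness. By (7), $\mathrm{tr}\,\Omega(E)\le\Lambda^2\,\mathrm{tr}\,E$ for $E\succeq0$. So $\Omega/(2\Lambda^2)$ is a strict contraction in trace norm on symmetric matrices.

The linear system in the algorithm therefore has the unique solution $W=\sum_{l\ge0}(2\Lambda^2)^{-l}\Omega^l(I)$. It satisfies $W\succeq I$ and $\Omega(W)\preceq2\Lambda^2W$.

For any threshold $\mu$, we have $P\preceq W/\mu$ and $QWQ\preceq\mu I$. Thus

$$\sum_\beta(PS_\beta Q)^\top(PS_\beta Q)=Q\,\Omega(P)\,Q\preceq\frac{2\Lambda^2}{\mu}QWQ\preceq2\Lambda^2I.$$

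By (7), also $\sum_\beta(PS_\beta Q)(PS_\beta Q)^\top\preceq\Lambda^2I$.

For $g\in\mathcal H$ write $\Xi(g)=\sum_\beta\langle g,f_\beta\rangle PS_\beta Q$. For standard Gaussian $g$, Lemma A.4 and Markov's inequality give

$$\mathbb P(\|\Xi(g)\|\le L)\ge\tfrac12,\qquad L:=4\Lambda\sqrt{\log(2d)}. \tag{8}$$

Choose the eigenvalue $\mu$ to be a median of the spectral measure of $W$ at $a$. Then $|Pa|^2\ge1/2$ and $|Qa|^2\ge1/2$. So $v=Pa$ and $u=Qa/|Qa|^2$ satisfy (5). Apply Lemma B.2 to this pair.

**Step 3: the signal survives.** Put $\varphi_0=\ell_v$ and $\varphi_{i+1}=\xi\cdot T_i\varphi_i$, so that $\|\varphi_i\|\le\Lambda_i$. By (6) and (a), for $0\le i\le r$,

$$\Big|\langle\varphi_i,J_{r-i}\rangle-\langle u\cdot T_i\varphi_i,\dot J_{r-i}\rangle-\langle\varphi_{i+1},J_{r-i-1}\rangle\Big|\le c_1.$$

Sum over $i$. The first and third terms telescope to $\langle\ell_v,J_r\rangle$, and the errors total at most $c_0/2$. By (c), some $i\le r$ satisfies

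$$|\langle u\cdot T_i\varphi_i,\dot J_{r-i}\rangle|\ge c_1.$$

For a word $\alpha$ of this length $i$, write $\xi_\alpha=\xi_{\alpha_1}\cdots\xi_{\alpha_i}$. Then

$$u\cdot T_i\varphi_i=\sum_\alpha\xi_\alpha\Phi_\alpha(v,u),\qquad\sum_\alpha|\xi_\alpha|^2=|\xi|^{2i}.$$

Define $h\in\mathcal H$ by $h_\alpha=\mathrm{Re}(\omega\xi_\alpha\dot J_{r-i})$ for words of length $i$, and $h_\alpha=0$ otherwise. For a suitable unit complex number $\omega$,

$$\langle\Phi(v,u),h\rangle\ge c_1,\qquad\|h\|\le C_1. \tag{9}$$

Applying (b) to $\sum_\alpha\xi_\alpha\Psi_\alpha$ gives

$$|\langle\Psi,h\rangle|\le C_1\big(\|\partial_a\Psi\|+\varepsilon\|\Psi\|\big)\qquad\text{for all }\Psi\in\mathcal H. \tag{10}$$

**Step 4: rounding.** Since $Pv=v$, $Qu=u$ and $|v||u|\le2$, inequality (9) gives $\|\Xi(h)\|\ge c_1/2$. Let $\mathcal G$ be the set of $g\in\mathcal H$ such that every top singular pair $(v',u')$ of $\Xi(g)$ satisfies $v'^\top\Xi(h)u'\ge c_1/4$.

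Put $t=8L/c_1$. If $\|\Xi(g)\|\le L$, then every top singular pair of $\Xi(g+th)$ satisfies

$$t\,v'^\top\Xi(h)u'\ge\|\Xi(g+th)\|-L\ge tc_1/2-2L=tc_1/4.$$

By (8), the Gaussian change of measure and Cauchy–Schwarz,

$$\tfrac12\le\mathbb P(g+th\in\mathcal G)\le\mathbb P(g\in\mathcal G)^{1/2}e^{t^2\|h\|^2/2}.$$

Since $t^2\|h\|^2\le C\log d$, we obtain $\mathbb P(g\in\mathcal G)\ge d^{-C}$. With probability at least $1-\gamma/4$, one of the repetitions therefore lands in $\mathcal G$.

For that repetition, $\Psi=\Phi(Pv',Qu')$ satisfies $\langle\Psi,h\rangle\ge c_1/4$ and $\|\Psi\|\le\Lambda$. By (10), $\|\partial_a\Psi\|\ge c_1/(8C_1)$.

Let $\Sigma=(\langle\partial_j\Psi,\partial_l\Psi\rangle)_{j,l}\succeq0$. Then $a^\top\Sigma a=\|\partial_a\Psi\|^2$, and $\mathrm{tr}\,\Sigma\le k\Lambda^2$ by Lemma B.1(1). For any orthonormal eigenbasis $(y_j)$,

$$a^\top\Sigma a\le\mathrm{tr}\,\Sigma\cdot\max_j(y_j\cdot a)^2.$$

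The proposition follows with $\tau=\min\{1,c_1/(8C_1\Lambda\sqrt k)\}$. ∎

### B.4 From the warm start to the parametric rate

Fix $y\in\mathcal Y$ with $|y\cdot a|\ge\tau$. For $u=y+\tau p/2$ and $|p|\le1$, we have $|u|\le2$ and $|u\cdot a|\ge\tau/2$. The line through $u$ meets the zero hyperplane at $w_0u$, where $w_0=\zeta/(u\cdot a)$ and $|w_0|\le2R/\tau$.

**Avoiding the zeros of the noise.** The function $f(p)=M_N(\zeta u/(u\cdot a))$ is holomorphic on $|p|<2$ and bounded by $C$ on the unit ball. Put

$$z_1=\frac{\zeta y}{y\cdot a},\qquad\xi'=\frac{2\,y\cdot a}{\tau\zeta}(z_0-z_1).$$

Then $\xi'\cdot a=0$, $|\xi'|\le C$, and $f(t\xi')=M_N(z_1+t(z_0-z_1))$. The right side has modulus at least $\delta$ at $t=1$.

Lemma A.2(2) gives $\mathbb P(|M_N(w_0u)|\ge\beta)\ge\beta$ for some $\beta=d^{-C}$. With probability at least $1-\gamma/4$, some repetition finds such a $u$. Fix the first one. It is independent of the second half of the sample.

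**The circles.** Take $\rho=c\beta\le1$ small enough that $|M_N(wu)|\ge\beta/2$ on $|w-w_0|\le3\rho$. The algorithm uses all circles with:

- center in $\frac\rho2(\mathbb Z+i\mathbb Z)$, of modulus at most $2R/\tau+1$;
- radius $\rho(1+l/m_0)$, $0\le l\le m_0$.

Here $m_0$ is the constant given by Lemma A.1 for $w\mapsto M_s(w\,u\cdot a)$ with $L=2R/\tau+4$. It can be chosen to depend only on $K,R,\tau$. There are $d^C$ circles.

Some center is within $\rho/2$ of $w_0$. By Lemma A.1(2), one of its circles $\Gamma$ satisfies $|F(wu)|\ge c\beta\rho^{m_0}\ge d^{-C}$. This circle encloses $w_0$ and no zero of $M_N(wu)$. So (3) holds with $m\ge1$, and $|\mathcal R(u,\Gamma)|\ge1/2$.

**Sampling error.** By Lemma A.3 and Markov's inequality, with probability at least $1-\gamma/4$,

$$\sup_{w\in\Gamma}\big(|\hat F-F|+|\nabla\hat F-\nabla F|\big)(wu)\le C\sqrt{d/(\gamma n)}.$$

For $n\ge d^C/\gamma$, the empirical and population integrands thus differ by at most $d^C(\gamma n)^{-1/2}$. The population integrand is $d^C$-Lipschitz along $\Gamma$, so the Riemann sum adds at most $d^C/n$.

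The real and imaginary parts of $\mathcal R(u,\Gamma)$ are real multiples of $a$, and the selected part of its estimate has norm at least $1/4$. After normalization, it is within $d^C(\gamma n)^{-1/2}$ of $\pm a$.

The four failure probabilities sum to $\gamma$. All linear systems have dimension at most $d^C$, so the bounds on running time and list size follow. ∎

## C Proof of Theorem 4.1: ICA at any fixed noise level

We have $m\le K^2d$, and every partial sum of $Z$ has $\psi_2$ norm at most $C$. For a real unit vector $b$, put

$$\Pi_b=I-bb^\top,\qquad\mathcal I=\{i:\min_\pm|b\pm a_i|\ge\delta/2\},\qquad N_b=U+\sum_{i\in\mathcal I}s_ia_i.$$

By separation, at most one index lies outside $\mathcal I$.

**Lemma C.1 (No spurious hyperplanes).** For every $|\zeta|\le R$, some $z$ satisfies $b\cdot z=\zeta$, $|z|\le3R$ and $|M_{N_b}(z)|\ge c$.

*Proof.* Take $z_1$ from Definition 4.1. The sources are centered, so there is $c_2\in(0,1)$ with $|M_{s_i}(w)|\ge e^{-C|w|^2}$ on $|w|\le2c_2$. Since $|A^\top z_1|\le2KR$, the set

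$$\mathcal I_1=\{i\in\mathcal I:|a_i\cdot z_1|>c_2\}$$

has at most $C$ elements.

Choose a constant $\rho\le c_2$ such that $|M_U|\ge\delta/2$ within distance $\rho$ of $z_1$. Draw $p$ uniformly from the ball of radius $\rho$ in the complex span of $\{\Pi_ba_i:i\in\mathcal I_1\}$, and put $z=z_1+p$. Then $b\cdot z=\zeta$.

The span has dimension at most $C$, and $|\Pi_ba_i|\ge\delta/4$. So for $i\in\mathcal I_1$, the variable $a_i\cdot z$ has density at most $C$ on $\mathbb C$. By a union bound, there is a choice of $p$ for which each of these variables is at distance at least $c$ from the zeros of $M_{s_i}$.

Lemma A.1 bounds the corresponding factors of $M_{N_b}(z)$ below by $c$. The factors with $i\in\mathcal I\setminus\mathcal I_1$ have a product of modulus at least $e^{-C|A^\top z|^2}\ge c$. ∎

Take $b=a_j$ and let $\zeta=\zeta_j$ be the given zero of $M_{s_j}$. The lemma shows that each $a_j$ is a $(C,3R,c)$-source. It remains to discard the false entries of the list. We may assume $\epsilon\le\delta/8$.

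**A false direction is detectable.** Suppose $b$ is at distance more than $\epsilon$ from every $\pm a_j$, and fix $|\zeta|\le R$. Let $p$ be uniform in the unit ball of $\mathbb C^d$. Apply Lemma A.2(2) to $f(p)=M_{N_b}(\zeta b+\Pi_bp)$, with $\xi=z-\zeta b$ and $z$ from Lemma C.1. It gives $\mathbb P(|f(p)|\ge\beta)\ge\beta$ for some $\beta=d^{-C}$.

If an index $j$ lies outside $\mathcal I$, then $a_j\cdot(\zeta b+\Pi_bp)$ has density at most $d/|\Pi_ba_j|^2\le2d/\epsilon^2$. Except with probability $\beta/2$, it is at distance at least $c\epsilon\sqrt{\beta/d}$ from the zeros of $M_{s_j}$.

Whether or not such an index exists, Lemma A.1 gives a constant $C_2$ with

$$\mathbb P\big(|F(\zeta b+\Pi_bp)|\ge t\big)\ge\beta/2,\qquad t:=(\epsilon/d)^{C_2}. \tag{11}$$

**A true direction passes.** For all $|\zeta|\le R$ and $|p|\le1$, the Lipschitz property of $M_{s_j}$ gives

$$|F(\zeta b+\Pi_bp)|\le C_3\big(|b-a_j|+|\zeta-\zeta_j|\big). \tag{12}$$

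**The algorithm.** Run Algorithm 1 on half of the sample, with failure probability $\gamma/(3K^2d)$. For $n\ge(d/(\epsilon\gamma))^C$, with probability at least $1-\gamma/3$, every $a_j$ is within $t/(8C_3)$ of an entry of $\mathcal L$.

Let $\mathcal N$ be a $t/(8C_3)$-net of the disc $|\zeta|\le R$, of size at most $C/t^2$. Draw $\lceil(2/\beta)\log(3|\mathcal L||\mathcal N|/\gamma)\rceil$ independent points $p_l$. Using $\hat F$ from the other half of the sample, keep $b\in\mathcal L$ if

$$\min_{\zeta\in\mathcal N}\max_l|\hat F(\zeta b+\Pi_bp_l)|\le t/2.$$

There are at most $(d/(\epsilon\gamma))^C$ evaluation points. By Chebyshev's inequality and a union bound, $|\hat F-F|\le t/4$ at all of them with probability at least $1-\gamma/3$.

By (12), the accurate entries are then kept. By (11), except with probability $\gamma/3$, every entry farther than $\epsilon$ from all $\pm a_j$ is discarded.

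Return a maximal subset of the survivors that is $3\epsilon$-separated up to sign. Survivors near the same $a_j$ are within $2\epsilon$ up to sign, and survivors near different sources are at least $6\epsilon$ apart. So the subset contains exactly one vector for each source. ∎

## D Proof of Theorem 4.2: Structure-agnostic causal discovery

The residual is $Z=V-\hat g(X)=\Theta\eta+U$. Let $\theta_j$ be the $j$-th column of $\Theta$. Since $\Theta_{jj}=1$, we have $1\le|\theta_j|\le K$.

**Part 1.** Put $a_j=\theta_j/|\theta_j|$ and $s_j=|\theta_j|\eta_j$. By Proposition 2.1, each $M_{\eta_j}$, and hence each $M_{s_j}$, has a zero of modulus at most $R$. Moreover,

$$\|s_j\|_{\psi_2}\le K^2,\qquad\|A\|\le K,\qquad\|A^{-1}\|\le K^2.$$

The last bound gives $|a_i\pm a_j|\ge K^{-2}$. Apply Theorem 4.1 with accuracy $c\epsilon/\sqrt d$.

We label the estimated columns by the triangularity argument of Shimizu et al. (2006). Join row $i$ to an estimated column if the corresponding entry exceeds $1/(2K)$ in modulus. Since $A_{jj}\ge1/K$, this bipartite graph contains the true diagonal. It is also contained in the support of $A$. As $A$ is triangular under some ordering, the true diagonal is its only perfect matching.

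Find this matching and divide each column by its matched entry. The resulting matrix $\tilde\Theta$ satisfies $\|\tilde\Theta-\Theta\|\le Cc\epsilon$. For small enough $c$, the estimate $\hat B=I-\tilde\Theta^{-1}$ satisfies $\|\hat B-B\|\le\epsilon$.

**Part 2.** For small $\epsilon_0$, we have $|M_U-1|\le1/2$ on $|z|\le2R$, so $U$ is $(R,1/2)$-source-free. Apply part 1 to half of the sample to obtain $\|\hat B-B\|\le\epsilon_0$ with probability at least $1-\gamma/2$. Condition on that half.

Let $u$ be the $j$-th row of $I-\hat B$, and put $N=Z-\eta_j\theta_j$. Then $|u|\le K+1$ and $|\Theta^\top u-e_j|\le K\epsilon_0$. It follows that $\|u\cdot N\|_{\psi_2}\le C\epsilon_0$. For small enough $\epsilon_0$,

$$u\cdot\theta_j\in[\tfrac12,2],\qquad|M_N(wu)-1|\le\tfrac12\quad\text{on }|w|\le6R.$$

The function $w\mapsto M_{\eta_j}(w\,u\cdot\theta_j)$ has a zero in $|w|\le2R$. By Lemma A.1(2), $|F(wu)|\ge c$ on at least one of the circles $|w|=3R(1+l/m_0)$, $0\le l\le m_0$.

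Compute $\hat F$ from the second half of the sample. Choose the circle $\Gamma$ that maximizes the minimum of $|\hat F(wu)|$ over $n$ equally spaced nodes.

By Lemma A.3, with probability at least $1-\gamma/2$, the errors in $F$, $\partial_iF$ and $\partial_jF$ are at most $C(\gamma n)^{-1/2}$ uniformly on $\{wu:|w|\le6R\}$. On this event $|F(wu)|\ge c/2$ on the chosen circle. The calculation in (3) gives

$$\mathcal R(u,\Gamma)=\frac{m}{u\cdot\theta_j}\,\theta_j,\qquad m\ge1.$$

Hence $\mathcal R_j\ge1/2$ and $\mathcal R_i/\mathcal R_j=\Theta_{ij}$. The empirical Riemann sums $\hat{\mathcal R}_i$ and $\hat{\mathcal R}_j$ each have error at most $C(\gamma n)^{-1/2}$, with $C$ independent of $d$. The estimator $\hat\Theta_{ij}=\mathrm{Re}(\hat{\mathcal R}_i/\hat{\mathcal R}_j)$ therefore satisfies the claimed bound. ∎
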